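\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calP}{\mathcal{P}}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Lower Load with Fewer Subfiles: Beating Resolvable Designs in Large Coded MapReduce Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coded MapReduce, each of $K$ servers maps a fraction $r/K$ of the input, and the redundancy shrinks the shuffle by a factor called the gain. The optimal gain $r$ is attained by splitting the input into $\binom Kr$ subfiles. Konstantinidis and Ramamoorthy used resolvable designs to attain gain $r-1$ with $(K/r)^{r-1}$ subfiles, so that one unit of gain buys one power of $K$.

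We show that both of their parameters can be improved at once when $r$ is fixed and large and $K$ grows. Our schemes have $O_r(K^{r-r^{0.01}})$ subfiles and gain $r-o(1)$, where $o(1)$ vanishes as $r\to\infty$. For every $r\ge9$ we also obtain gain $r-1+1/35$ with $O_r(K^{r-1})$ subfiles. No server maps more than a fraction $r/K$ of the input, but subfiles are replicated unequally, and the constants are impractically large. The construction links a binary shuffle to a placement in odd characteristic through the root system $E_8$.

We also prove lower bounds for arbitrary one-round shuffles, linear or not. For large $r$ and $K\to\infty$, gain $r-1$ requires $K^{\Omega(r)}$ subfiles, and gain $r-o(1)$ requires $K^{(1-o(1))r}$. For every $r\ge2$, no resolvable design has gain above $(r-1)/(1-2^{1-r})$.
\end{abstract}

\section{Introduction}

A MapReduce job \cite{DG} can spend much of its time moving intermediate values between servers. Li, Maddah-Ali, Yu and Avestimehr \cite{LMYA} showed that if the input is mapped $r$ times, coding divides this traffic by $r$, and that no larger factor is possible. Their scheme for $K$ servers cuts the input into $\binom Kr$ subfiles.

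Konstantinidis and Ramamoorthy \cite{KR} found that such fine splitting can cancel the benefit of coding. They placed subfiles according to a resolvable design derived from a single parity-check (SPC) code. This needs $(K/r)^{r-1}$ subfiles and divides the traffic by $r-1$. We ask how far this operating point can be improved.

There has been much subsequent work on the number of subfiles. The hypercube scheme \cite{WCJ} has gain $r-1$ with $(K/r)^r$ subfiles, and its converse is tight within a constant factor. Packet-type designs \cite{ZCJ} reduce splitting in device-to-device caching without raising the load. The lower bounds of \cite{WCYT,CWZW,CHWW} are stated for placement delivery arrays, in which a receiver decodes each piece from a single XOR. We know of no published scheme for fixed $r$ and balanced map tasks whose gain exceeds the exponent of $K$ in its number of subfiles.

In this work we construct schemes that give up a vanishing amount of gain and save $r^{0.01}$ powers of $K$. For large $r$ and $K$ they improve on \cite{KR} in communication load, subfiles and multicast groups together. We then show that a vanishing loss of gain can save only $o(r)$ powers of $K$, and that no shuffle on a resolvable design reaches our gain.

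Several ingredients come from elsewhere. The dependence of rank on the characteristic of the field was exploited for Shannon capacity in \cite{Haemers,Alon} and for index coding in \cite{LS}. The comparison between $E_8$ and its reduction modulo $2$ is from \cite{LMMOR}. Products amplify a small coding advantage in \cite{BGS}, and a binary code acting on data is paired with algebraic labels acting on addresses in \cite{LLL}. Our bound on the number of subfiles starts from the acyclic index coding bound averaged over orders \cite{WTP}. Its server-by-server analysis was suggested by an argument of Razborov \cite{Razborov}.

Section \ref{sec:form} gives the model and states the results. Section \ref{sec:scheme} constructs and analyzes the schemes, and Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:disc} compares our results with prior work, and Section \ref{sec:concl} concludes.

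\section{Problem Formulation}
\label{sec:form}

We use the model of \cite{LMYA,KR}. There are $K$ servers, $N$ subfiles of equal size and $K$ output functions, and server $j$ reduces function $j$. Any multiple of $K$ functions is handled by concatenating the values that belong to one server.

Mapping subfile $n$ yields intermediate values $\nu_{1,n},\dots,\nu_{K,n}$ of $B$ bits each. Let $A_n$ be the set of servers that map it. In the shuffle, each server $a$ broadcasts a fixed-length string $X_a$, which is an arbitrary function of the values that $a$ has computed. From these strings and its own values, server $j$ must recover every $\nu_{j,n}$, whatever the values are.

\begin{definition}
Let $r<K$ be a positive integer. A scheme has \emph{computation load} $r$ if no server maps more than $rN/K$ subfiles. Its \emph{communication load} $L$ is the total length of the strings divided by $KNB$. Its \emph{gain} is $g=(1-r/K)/L$.
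\end{definition}

As in \cite{LMYA}, $r$ bounds the average of $|A_n|$, and the individual sizes may differ. Our construction uses this freedom. The cap on each server rules out shortcuts such as mapping the whole input on one machine.

A placement is \emph{resolvable} if the servers form $r$ parallel classes $\calP_1,\dots,\calP_r$ and each subfile is mapped by exactly one server of each class. The placements of \cite{KR,WCJ} are resolvable.

Let $\alpha=\log_{120}(21/20)=0.01019\ldots$\,. Constants in $O_r(\cdot)$ depend only on $r$, and those in $O(\cdot)$ are absolute.

\begin{theorem}
\label{thm:main}
For all $K\ge K_0(r)$ there are schemes with computation load $r$ and the following parameters.
\begin{enumerate}
\item[(a)] If $r\ge9$, then $N=O_r(K^{r-1})$ and $g\ge r-1+\frac1{35}$.
\item[(b)] If $r\ge120$ and $s$ is an integer with $1\le s\le r^\alpha$, then
\[
N=O_r(K^{r-s})\quad\text{and}\quad g\ge r-3s\,r^{-\alpha}.
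\]
\end{enumerate}
In particular, $s=\lceil r^{0.01}\rceil$ gives gain $r-o(1)$ as $r\to\infty$.
\end{theorem}

\begin{theorem}
\label{thm:res}
For $r\ge2$, every scheme with a resolvable placement has $g\le (r-1)/(1-2^{1-r})$.
\end{theorem}

\begin{theorem}
\label{thm:files}
There are absolute constants $c,C>0$ with the following property. Let $r\ge C$, $K\ge2r^2$ and $0<\Delta\le1$. Every scheme with computation load $r$ and gain at least $r-\Delta$ satisfies $KN\ge(K/r^2)^{h}$, where
\[
h=\max\{cr,\ (1-C\Delta^{1/3})r-C\}.
\]
\end{theorem}

\section{Improved Schemes from Codes over Two Fields}
\label{sec:scheme}

The scheme of \cite{KR} uses one parity check, which saves one power of $K$ and costs one unit of gain. We use many checks and arrange that their costs overlap.

\subsection{Primer on templates}

Let $p$ be an odd prime. A template describes the roles of the receivers within one multicast group.

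\begin{definition}
A \emph{template} with $m$ roles consists of a finite vector space $V\ne0$ over $\F_2$, proper subspaces $I_1,\dots,I_m$ of $V$, and vectors $\bh_1,\dots,\bh_m$ over $\F_p$. We require that for every role $k$ the set
\[
V_k=\big\{v\in V:\ \bh_k\in\spn\{\bh_a: v\in I_a\}\big\}
\]
spans $V$. The parameters of the template are $(m,\kappa,\delta)$, where
\[
\kappa=\dim\spn\{\bh_1,\dots,\bh_m\},\qquad \delta=\sum_{a}\frac{\dim I_a}{\dim V}.
\]
\end{definition}

The $\bh_a$ will be the columns of a parity-check matrix, and $I_a$ will be the part of a transmission that role $a$ ignores. We will see that a template saves $\kappa$ powers of $K$ and costs $\delta$ units of gain.

\begin{example}
\label{ex:basic}
Taking $V=\F_2$, $I_a=0$ and $\bh_a=0$ gives parameters $(m,0,0)$, the operating point of \cite{LMYA}. For $m\ge2$, take instead $V=\F_2^m$, let $I_a$ be the $a$-th coordinate axis, and put $\bh_a=1$. This gives $(m,1,1)$, the operating point of \cite{KR}.
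\end{example}

Two different fields are essential. Over a single field, $\sum_a I_a\otimes\bh_a$ would contain $v\otimes\bh_k$ for all $k$ and all $v\in V_k$. Counting dimensions would then give $\delta\ge\kappa$.

\begin{lemma}
\label{lem:e8}
For every odd prime $p$ there is a template with parameters $(120,112,320/3)$ and $\dim V=9$.
\end{lemma}

\begin{proof}
The roles are the $120$ positive roots of the $E_8$ lattice $\Lambda$ \cite{CS}. They satisfy $\langle a,a\rangle=2$ and $\langle a,k\rangle\in\{0,\pm1\}$ for $a\ne k$. Their Gram matrix has rank $8$ over the rationals. It also has rank $8$ over $\F_p$, since the simple roots give a minor of determinant $1$.

Let $\bh_a$ be the image of the $a$-th unit vector in the quotient of $\F_p^{120}$ by the row space of the Gram matrix. Then $\kappa=112$, and row $k$ gives the relation
\begin{equation}
2\bh_k=-\sum_{a:\ \langle a,k\rangle=\pm1}\langle a,k\rangle\,\bh_a .
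\label{eq:rel}
\end{equation}
Put $V=(\Lambda/2\Lambda)\oplus\F_2$ and
\[
I_a=\{(z,\xi):\ \langle a,z\rangle+\xi\equiv0\pmod 2\}.
\]
Each $I_a$ is a hyperplane, so $\delta=120\cdot8/9$. The vector $(k,1)$ lies in $I_a$ exactly when $\langle a,k\rangle=\pm1$. In particular it is not in $I_k$. It belongs to $V_k$ by \eqref{eq:rel}, because $p$ is odd. Since also $I_k\subseteq V_k$, the set $V_k$ spans $V$.
\end{proof}

Here $\delta/\kappa=20/21$. The next lemma drives this ratio to zero.

\begin{lemma}
\label{lem:prod}
For all $t\ge1$ and $m\ge120^t$ there is a template with parameters $(m,112^t,(320/3)^t)$ and $\dim V=9^t$.
\end{lemma}

\begin{proof}
Given two templates, take the space $V\otimes V'$ and give role $(a,a')$ the subspace $I_a\otimes I'_{a'}$ and the vector $\bh_a\otimes\bh'_{a'}$. Suppose that $v\in V_k$ and $v'\in V'_{k'}$. Then $\bh_k\otimes\bh'_{k'}$ is a combination of the vectors $\bh_a\otimes\bh'_{a'}$ with $v\in I_a$ and $v'\in I'_{a'}$. For those roles $v\otimes v'\in I_a\otimes I'_{a'}$. Such tensors $v\otimes v'$ span $V\otimes V'$, so we have a template, and all three parameters multiply.

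Take the $t$-th power of the template of Lemma \ref{lem:e8}. Then add $m-120^t$ roles with $I_a=0$ and $\bh_a=0$, which changes neither $\kappa$ nor $\delta$.
\end{proof}

\subsection{From templates to protocols}

Fix a template, and identify $p$ servers with the elements of $\F_p$. We add a coordinate $0$ for the sender and define the code
\[
\calC=\Big\{(x_0,\dots,x_m)\in\F_p^{m+1}:\ \sum_{a=1}^m x_a\bh_a=0\Big\},
\]
which has dimension $m+1-\kappa$. Each codeword is a multicast group in which server $x_a$ plays role $a$. One server may play several roles.

For each role $k$, choose vectors of $V_k$ whose images form a basis of $V/I_k$. Call each resulting pair $\tau=(k_\tau,v_\tau)$ a \emph{type}. There are $T=(m-\delta)\dim V$ types. Since $v_\tau\in V_{k_\tau}\setminus I_{k_\tau}$, there is a codeword $u^\tau\in\calC$ with $u^\tau_0=0$ and $u^\tau_{k_\tau}=1$ such that
\begin{equation}
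u^\tau_a=0\ \text{ or }\ v_\tau\in I_a\qquad\text{for every role }a\ne k_\tau .
\label{eq:dich}
\end{equation}
Algorithm \ref{alg} specifies the protocol.

\begin{algorithm}[t]
\caption{Protocol obtained from a template}
\label{alg}
\begin{algorithmic}[1]
\State For each type $\tau$, create one subfile for each line $x+\F_pu^\tau$ of $\calC$. Denote it by $n(\tau,x)$.
\State Map $n(\tau,x)$ on the servers $x_a$ for which $u^\tau_a=0$. These coordinates are constant along the line.
\For{each $x\in\calC$}
\State Server $x_0$ multicasts to $x_1,\dots,x_m$ the packet
\[
P_x=\sum_\tau v_\tau\otimes\nu_{x_{k_\tau},\,n(\tau,x)}\ \in\ V\otimes\F_2^B .
\]
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Correctness and load analysis}

\begin{lemma}
\label{lem:prot}
Algorithm \ref{alg} is correct and has $N=Tp^{m-\kappa}$ subfiles. Each server maps at most $mN/p$ of them. The shuffle sends $pNB/(m-\delta)$ bits.
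\end{lemma}

\begin{proof}
Server $x_0$ can form $P_x$ because $u_0^\tau=0$ for all $\tau$. Server $x_a$ reduces $P_x$ modulo $I_a\otimes\F_2^B$. By \eqref{eq:dich}, a term with $k_\tau\ne a$ either vanishes or comes from a subfile that $x_a$ has mapped, and can then be subtracted. The vectors $v_\tau$ with $k_\tau=a$ are independent modulo $I_a$, so $x_a$ recovers the corresponding values.

Now fix a subfile of type $\tau$ and a server $j$. Since $u^\tau_{k_\tau}=1$, the line of this subfile has a point $x$ with $x_{k_\tau}=j$. The packet $P_x$ delivers the value that $j$ needs.

Each type has $p^{m-\kappa}$ lines. No coordinate vanishes identically on $\calC$, because $x_0$ is free and every role has a type. Hence, whenever $u_a^\tau=0$, the coordinate $x_a$ takes each value on a fraction $1/p$ of the lines of type $\tau$. There are at most $m$ such $a$, which bounds the map tasks. Finally, the packets contain $p^{m+1-\kappa}B\dim V=pNB/(m-\delta)$ bits.
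\end{proof}

The templates of Lemma \ref{lem:prod} cost far more than one unit of gain. We therefore apply them to a small part of the input, which we replicate more often than the rest.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\kappa=112^t$, $\delta=(320/3)^t$, $\sigma=\kappa-\delta$ and $d=r-s$. Suppose that
\begin{equation}
1\le s\le\kappa\quad\text{and}\quad d+\kappa\ge120^t .
\label{eq:cond}
\end{equation}
Let $p$ be the largest prime not exceeding $K$, so that $p/K\to1$. We use the template $(d,0,0)$ of Example \ref{ex:basic} and the template $(d+\kappa,\kappa,\delta)$ of Lemma \ref{lem:prod}. In both protocols the number of subfiles is $p^d$ times a constant independent of $p$.

Fix a rational $\lambda\in(0,s/\kappa)$. Take constant numbers of disjoint copies of the two protocols, so that a fraction $\lambda$ of the subfiles uses the second. Then $N$ is a constant times $p^d$. Each server maps at most $(d+\lambda\kappa)N/p$ subfiles. This is at most $rN/K$ for large $K$, since $d+\lambda\kappa<r$.

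The remaining $K-p$ servers map nothing and receive their values uncoded. By Lemma \ref{lem:prot},
\[
L=\frac pK\Big(\frac{1-\lambda}{d}+\frac{\lambda}{d+\sigma}\Big)+\frac{K-p}{K}.
\]
As $K\to\infty$, the gain tends to $d+\lambda\sigma d/(d+(1-\lambda)\sigma)$. At $\lambda=s/\kappa$ this expression is strictly larger than
\begin{equation}
g_0=d+s\cdot\frac\sigma\kappa\cdot\frac d{d+\sigma}.
\label{eq:g0}
\end{equation}
So $g\ge g_0$ once $\lambda$ is close enough to $s/\kappa$ and $K$ is large.

For (a), take $t=s=1$. Then \eqref{eq:cond} holds for $d\ge8$. We have $\sigma=16/3$, $\sigma/\kappa=1/21$ and $d/(d+\sigma)\ge3/5$, so $g_0\ge r-1+1/35$.

For (b), take $t=\lfloor\log_{120}r\rfloor$. Then $s\le(21/20)^{t+1}\le\kappa$ and $d+\kappa\ge r\ge120^t$, so \eqref{eq:cond} holds. Moreover,
\[
\frac{\sigma}{d+\sigma}\le\frac{\kappa}{d+\kappa}\le\Big(\frac{112}{120}\Big)^t\le\Big(\frac{20}{21}\Big)^t=1-\frac\sigma\kappa .
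\]
Therefore \eqref{eq:g0} gives $g_0\ge r-2s(20/21)^t\ge r-3s\,r^{-\alpha}$.
\end{proof}

\section{Lower Bounds for Arbitrary Shuffles}
\label{sec:lower}

A \emph{request} is a pair $e=(k,n)$ with $k\notin A_n$, and we put $S_e=A_n\cup\{k\}$. Let $E$ be the set of requests and $G=|E|$. Let $W_a$ be the set of requests made by server $a$, and let $E_a=\{e:a\in S_e\}$.

We make the requested values independent and uniform, set all other values to zero, and measure entropy in units of $B$ bits. Write $\nu_Y$ for the values indexed by $Y\subseteq E$. Put $X=(X_1,\dots,X_K)$ and $R=H(X)\le KNL$.

The values $\nu_{E_a\setminus W_a}$ determine $X_a$, and together with $X$ they determine $\nu_{W_a}$. So for every $U\subseteq E\setminus W_a$,
\begin{equation}
I(X;\nu_{E_a}\mid\nu_U)\ge H(X_a\mid\nu_U)+|W_a| .
\label{eq:basic}
\end{equation}

\subsection{Resolvable designs}

\begin{proof}[Proof of Theorem \ref{thm:res}]
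Here $G=(K-r)N$ and $g\le G/R$. For a set $J$ of classes, let $U_J$ be the set of requests made by their servers. Define
\[
R_J=H(X\mid\nu_{U_J}),\qquad u_{i,J}=\sum_{a\in\calP_i}H(X_a\mid\nu_{U_J}).
\]
Let $i\notin J$, $J'=J\cup\{i\}$ and $a\in\calP_i$. By the chain rule and independence, $I(X;\nu_{E_a}\mid\nu_{U_J})$ is at most
\[
I(X;\nu_{E_a\cap U_{\{i\}}}\mid\nu_{U_J})+I(X;\nu_{E_a\setminus U_{J'}}\mid\nu_{U_{J'}}).
\]
A request in $U_{\{i\}}$ lies in exactly two of the sets $E_a$ with $a\in\calP_i$, and any other request lies in exactly one. Apply Shearer's inequality \cite{CGFS} to the entropies conditioned on $X$. The first terms then sum to at most $2(R_J-R_{J'})$, and the second terms to at most $R_{J'}$. With \eqref{eq:basic} we obtain
\[
|U_{\{i\}}|+u_{i,J}\le2R_J-R_{J'} .
\]

Let $R_m$ and $u_m$ be the averages of $R_J$ and $u_{i,J}$ over $|J|=m$ and $i\notin J$. Thus $u_m\le2R_m-R_{m+1}-G/r$. We also have $R_J\le\sum_{i=1}^ru_{i,J}$ and $u_{i,J}\le u_{i,J\setminus\{i\}}$, so $R_m\le(r-m)u_m+mu_{m-1}$. Eliminating the $u$'s gives, for $0\le m\le r$,
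\[
G+(r-m)R_{m+1}\le(2r-3m-1)R_m+2mR_{m-1},
\]
where terms with coefficient zero are omitted. Substitution shows that equality holds throughout for
\[
R_m^*=\frac G{r-1}\Big(1-\frac{2r-m}{r}\,2^{m-r}\Big).
\]
Hence $D_m=R^*_m-R_m$ satisfies $D_r=0$ and
\begin{equation}
(r-m)D_{m+1}\ge(2r-3m-1)D_m+2mD_{m-1}.
\label{eq:rec}
\end{equation}
Let $m_0=\lfloor(2r-1)/3\rfloor$. For $m>m_0$ the coefficient of $D_m$ is negative. Using \eqref{eq:rec} for $m=r,\dots,m_0+1$ in turn shows that $D_{r-1},\dots,D_{m_0}\le0$. If $D_0$ were positive, using it for $m=0,\dots,m_0-1$ would show that $D_{m_0}>0$. So $D_0\le0$, which says that $R\ge G(1-2^{1-r})/(r-1)$.
\end{proof}

\subsection{Primer on polymatroids}

A \emph{polymatroid} on $E$ is a monotone submodular function $\rho$ with $\rho(\emptyset)=0$. For a vector $x\ge0$, write $x(Y)=\sum_{e\in Y}x_e$ and define its \emph{excess} by
\[
\ex(x,\rho)=\max_{Y\subseteq E}\,\big(x(Y)-\rho(Y)\big).
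\]
A \emph{base} is a vector $z\ge0$ of excess zero with $z(E)=\rho(E)$. It is \emph{tight} on $Y$ if $z(Y)=\rho(Y)$. We use two results of Edmonds \cite{Edmonds}.
\begin{enumerate}
\item[(E1)] For every $x\ge0$ there is a base $z$ with $\sum_e(x_e-z_e)^+\le\ex(x,\rho)$. We say that $z$ \emph{covers} $x$.
\item[(E2)] For every chain of sets, some base is tight on all its members.
\end{enumerate}

A set $Y$ is a \emph{separator} if $\rho(Y)+\rho(E\setminus Y)=\rho(E)$. Every base is tight on every separator. By submodularity, separators are closed under Boolean operations. \emph{Splitting} $\rho$ along a chain $\emptyset=F_0\subseteq\dots\subseteq F_m=E$ produces
\[
\rho'(Y)=\sum_{i=1}^m\big[\rho\big((Y\cap F_i)\cup F_{i-1}\big)-\rho(F_{i-1})\big].
\]
The following two lemmas are proved in the Appendix.

\begin{lemma}
\label{lem:split}
The function $\rho'$ is a polymatroid with $\rho'\le\rho$. Each $F_i$, and each separator of $\rho$, is a separator of $\rho'$ on which $\rho'=\rho$. If a base $z$ of $\rho$ covers $x$, then
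\[
\ex(x,\rho')\le\ex(x,\rho)+\sum_i\big(\rho(F_i)-z(F_i)\big).
\]
\end{lemma}

\begin{lemma}
\label{lem:trim}
Assume the hypotheses of Theorem \ref{thm:files} with $r\ge100$, and let $\eta=\Delta^{1/3}/2$. Delete every subfile with $\big||A_n|-r\big|>\eta r$ by setting its values to zero. For the remaining requests put $b_e=1/|S_e|$. Then
\[
G\ge\frac{KN}2\quad\text{and}\quad R-b(E)\le\frac{1+75\eta}{r+1}\,R ,
\]
where $E$, $G$ and $R$ refer to the system after deletion and $N$ is the original number of subfiles.
\end{lemma}

\subsection{The number of subfiles}

The server that makes a request is essentially independent of the servers that hold the subfile. We show that an efficient shuffle forces a typical member of $S_e$ to behave in the same way. The sets $S_e$ must then be numerous.

\begin{proof}[Proof of Theorem \ref{thm:files}]
Apply Lemma \ref{lem:trim}. All sizes $|S_e|$ lie between $s_-=(1-\eta)r+1$ and $s_+=(1+\eta)r+1\le3s_-$. Put
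\[
\ell=s_+\big(R-b(E)\big)-R,\quad\text{so that}\quad \ell\le O(\eta)R .
\]
Since the values are independent, $\rho(Y)=H(X\mid\nu_{E\setminus Y})$ is a polymatroid, and $\rho(E)=R$. Write $\|y\|=\sum_e|S_e|y_e=\sum_ay(E_a)$.

Let $\rho'$ be obtained from $\rho$ by any number of splittings. Since $\rho'\le\rho$, summing \eqref{eq:basic} with $U=\emptyset$ gives
\begin{equation}
\sum_a\big(R-\rho'(E\setminus E_a)\big)\ge G+R .
\label{eq:deg}
\end{equation}
If a base $z$ of $\rho'$ covers $y$, then $\sum_e(z_e-y_e)^+\le R-y(E)+\ex(y,\rho')$. Consequently,
\begin{equation}
\|z\|\le\|y\|+s_+\big(R-y(E)+\ex(y,\rho')\big).
\label{eq:norm}
\end{equation}
We split $\rho$ in three steps and track the excesses of two vectors.

\emph{Step 1: splitting by the first server.} Order the servers uniformly at random. Let $f(e)$ be the first server of $S_e$, and let $C_a=\{e:f(e)=a\}$. Let $x$ be the indicator vector of $\bigcup_a(C_a\cap W_a)$. Then $\Ex x=b$ and $\Ex\|x\|=\|b\|=G$.

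Split $\rho$ along the chain whose successive differences are the sets $C_a$, taken from the last server to the first. Call the result $\rho_1$. For $Y\subseteq E_a$ define the polymatroid
\[
\psi_a(Y)=\rho\big(Y\cup(E\setminus E_a)\big)-\rho(E\setminus E_a).
\]
The member of the chain that precedes $C_a$ is disjoint from $E_a$, so submodularity gives
\begin{equation}
\rho_1(Y)\ge\sum_a\psi_a(Y\cap C_a).
\label{eq:link}
\end{equation}
For $Y\subseteq W_a$, decodability gives $\psi_a(Y)=I(X;\nu_Y\mid\nu_{E_a\setminus Y})=|Y|$. Hence $\ex(x,\rho_1)=0$. Averaging over the order and using $\rho_1\le\rho$ gives $\ex(b,\rho)=0$.

Let $z\ge b$ be a base of $\rho$. By \eqref{eq:norm}, $\|z\|\le G+R+\ell$. For $Y\subseteq E_a$ we have
\[
b(Y)-\psi_a(Y)\le z(E_a)-\big(R-\rho(E\setminus E_a)\big).
\]
By \eqref{eq:deg}, the right sides sum to at most $\ell$. Applying (E1) to each $\psi_a$ yields vectors $y^a\ge0$ on $E_a$ with $b(Y)\le\psi_a(Y)+y^a(Y)$ and $\sum_ay^a(E_a)\le\ell$. Then \eqref{eq:link} gives $\ex(b,\rho_1)\le\sum_ay^a(C_a)$. A request in $E_a$ lies in $C_a$ with probability at most $1/s_-$, so
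\[
\Ex\,\ex(b,\rho_1)\le\ell/s_- .
\]

\emph{Step 2: splitting by size.} Let $M_j=\{e:|S_e|\le j\}$. By (E2), some base $z^*$ of $\rho_1$ is tight on all the $M_j$. Put $\mu=\|z^*\|$. Then $\mu\ge G+R$ by \eqref{eq:deg}, and every base $z$ of $\rho_1$ satisfies
\begin{equation}
\|z\|-\mu=\sum_j\big(\rho_1(M_j)-z(M_j)\big)\ge0 .
\label{eq:size}
\end{equation}
By \eqref{eq:norm} and Step 1, a base covering $x$ has $\Ex\|z\|\le G+R+\ell$, and a base covering $b$ has $\Ex\|z\|\le G+R+4\ell$. In particular, $\Ex\mu\le G+R+\ell$.

Fix an integer $w\ge1$. Split $\rho_1$ along the sets $M_j$ with $j$ in a uniformly random residue class modulo $w$. By Lemma \ref{lem:split} and \eqref{eq:size}, the expected excess of each of $x$ and $b$ grows by at most $4\ell/w$.

These sets $M_j$ remain separators from now on. Thus every later base $z$ has the same mass as $z^*$ in each window of $w$ consecutive sizes between them, and
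\begin{equation}
\|z\|\le\mu+(w-1)R .
\label{eq:later}
\end{equation}

\emph{Step 3: splitting by random servers.} Fix $\theta\in(0,1)$. Draw servers independently and uniformly, the number of draws being Poisson with mean $K\ln\frac1{1-\theta}$. The set $J$ of servers drawn contains each server independently with probability $\theta$. When $a$ is drawn, split the current polymatroid $\rho'$ along $\emptyset\subseteq E\setminus E_a\subseteq E$.

Before a draw, choose a base $z$ of $\rho'$ that covers $x$. By Lemma \ref{lem:split}, drawing $a$ raises the excess of $x$ by at most $z(E_a)-(R-\rho'(E\setminus E_a))$. By \eqref{eq:deg} and \eqref{eq:later}, the average of this over $a$ is at most $(\mu-G-R+(w-1)R)/K$. The same argument applies to $b$. Hence, for the final polymatroid $\rho_3$,
\begin{multline}
\Ex\big[\ex(x,\rho_3)+\ex(b,\rho_3)\big]\\
\le\frac\ell{s_-}+\frac{8\ell}w+2\big(\ell+(w-1)R\big)\ln\frac1{1-\theta}.
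\label{eq:total}
\end{multline}

\emph{Step 4: counting.} For a set $Z$ of servers, let $m(Z)$ be the number of requests with $Z\subseteq S_e$. Call $a\notin Z$ \emph{heavy} for $Z$ if $m(Z\cup\{a\})>r^2m(Z)/K$. Since $\sum_{a\notin Z}m(Z\cup\{a\})\le s_+m(Z)$, at most $s_+K/r^2$ servers are heavy for any $Z$.

Let $Y$ be the set of requests $e$ for which $f(e)$ is heavy for $(S_e\cap J)\setminus\{f(e)\}$. A request $(k,n)$ contributes to $x(Y)$ only if $k$ is heavy for $A_n\cap J$ and comes first in $S_e$. The order is independent of $J$, so
\[
\Ex\,x(Y)\le N\cdot\frac{s_+K}{r^2}\cdot\frac1{s_-}=O(R/r),
\]
where we used $R\ge b(E)\ge KN/(2s_+)$.

The set $Y$ is a Boolean combination of the sets $C_a$ and the sets $E_a$ with $a\in J$. It is therefore a separator of $\rho_3$, and
\[
b(Y)+x(E\setminus Y)\le R+\ex(b,\rho_3)+\ex(x,\rho_3).
\]
We have $\Ex\,x(E)=b(E)=(1-O(1/r))R$. So \eqref{eq:total} yields
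\begin{multline}
\frac{\Ex\,b(E\setminus Y)}R\ge1-O\Big(\frac1r\Big)-O\Big(\frac\eta w\Big)\\
-\big(O(\eta)+2w-2\big)\ln\frac1{1-\theta}.
\label{eq:low}
\end{multline}

For an upper bound, let $h_0=\log G/\log(K/r^2)$ and fix $e$. As the servers of $S_e$ are added to $Z$ in any order, $m(Z)$ falls from $G$ to at least $1$. Each server that is not heavy for its predecessors divides $m(Z)$ by at least $K/r^2$. So at most $h_0$ servers are of this kind.

Now let $\theta$ be uniform in $(0,1)$. Then $f(e)$ and $(S_e\cap J)\setminus\{f(e)\}$ are distributed as a uniform member of $S_e$ and its set of predecessors in a uniformly random order of $S_e$. Therefore
\begin{equation}
\int_0^1\frac{\Ex\,b(E\setminus Y)}R\,d\theta\le\frac{b(E)}{R}\cdot\frac{h_0}{s_-}\le\frac{h_0}{s_-}.
\label{eq:up}
\end{equation}

First take $w=1$. Since $\int_0^1\ln\frac1{1-\theta}\,d\theta=1$, inequalities \eqref{eq:low} and \eqref{eq:up} give $h_0\ge(1-O(\eta))r-O(1)$.

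Next take $w$ to be a large absolute constant. For large $r$, the right side of \eqref{eq:low} is at least $1/2$ whenever $\theta$ is below some positive absolute constant. The integrand in \eqref{eq:up} is nonnegative, so $h_0\ge cr$.

The theorem follows, because $KN\ge G=(K/r^2)^{h_0}$.
\end{proof}

\section{Results and Discussion}
\label{sec:disc}

Table \ref{tab} compares the schemes. It includes the number of multicast groups, which \cite{KR} identified as a bottleneck in practice. Our schemes use $2p^{r-s+1}$ codewords as groups, together with at most $K^2$ unicast pairs.

\begin{table}[t]
\centering
\caption{Parameters for fixed $r$ and growing $K$, with $q=K/r$}
\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
Scheme & Gain & Subfiles & Groups\\
\hline
\cite{LMYA} & $r$ & $\binom Kr$ & $\binom K{r+1}$\\
\cite{WCJ} & $r-1$ & $q^r$ & $q^r$\\
\cite{KR} & $r-1$ & $q^{r-1}$ & $q^{r-1}(q-1)$\\
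Thm.~\ref{thm:main}(a) & $r-1+\frac1{35}$ & $O_r(K^{r-1})$ & $O_r(K^r)$\\
Thm.~\ref{thm:main}(b) & $r-3sr^{-\alpha}$ & $O_r(K^{r-s})$ & $O_r(K^{r-s+1})$\\
\hline
\end{tabular}
\end{table}

At the communication load of \cite{KR} and for large $r$, Theorems \ref{thm:main} and \ref{thm:files} place the best exponent of $K$ between $cr-1$ and $r-\lfloor r^\alpha/3\rfloor$. The SPC design therefore exceeds the minimum number of subfiles by a power of $K$ that is unbounded in $r$. We have not determined the exponent.

Theorem \ref{thm:res} shows that the unit of gain lost in \cite{KR} is, up to an exponentially small term, the price of resolvability itself. For $r\ge10$ we have $(r-1)/(2^{r-1}-1)<1/35$. So already the gain in Theorem \ref{thm:main}(a) is beyond every resolvable design, with any shuffle and any number of subfiles.

The improvement is asymptotic, and we have not implemented it. Part (b) saves more than one power of $K$ only for astronomically large $r$, and the hidden constants far exceed those of \cite{KR}. Our results do not say that the SPC scheme can be beaten on clusters of the size tested there.

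\section{Conclusions}
\label{sec:concl}

We showed that a placement and a shuffle defined in different characteristics can save more powers of $K$ than they lose in gain. For large $r$ and $K$ this improves on the resolvable design scheme in load and in subfiles together, while $K^{\Omega(r)}$ subfiles remain necessary. Two questions are open. The first is whether gain $r-1$ requires $K^{(1-o(1))r}$ subfiles. The second is whether $o(K^{r-1})$ subfiles suffice for that gain when the map tasks are balanced and every subfile is mapped exactly $r$ times.

\appendix

\subsection*{Proof of Lemma \ref{lem:split}}
Each summand of $\rho'$ is a polymatroid. By submodularity, the $i$-th summand is at most $\rho(Y\cap F_i)-\rho(Y\cap F_{i-1})$. These bounds telescope, so $\rho'\le\rho$. The definition gives $\rho'(F_i)=\rho(F_i)$ and $\rho'(E\setminus F_i)=\rho(E)-\rho(F_i)$. If $Y$ is a separator of $\rho$, then
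\[
\rho(E)\le\rho'(Y)+\rho'(E\setminus Y)\le\rho(Y)+\rho(E\setminus Y)=\rho(E),
\]
so $Y$ is a separator of $\rho'$ with the same value.

Finally, the $i$-th summand is at least
\[
z\big(Y\cap(F_i\setminus F_{i-1})\big)+z(F_{i-1})-\rho(F_{i-1}).
\]
Sum over $i$ and use $x(Y)\le z(Y)+\ex(x,\rho)$. \qed

\subsection*{Proof of Lemma \ref{lem:trim}}
Let $r_n=|A_n|$, and let $\Ex$ denote the average over the original subfiles. Lemma 1 of \cite{LMYA} states that $L\ge\Ex[(K-r_n)/(Kr_n)]$ for every placement. Since $L\le(1-r/K)/(r-\Delta)$, it follows that $\Ex[1/r_n]\le1/(r-\Delta)$. Together with $\Ex r_n\le r$, this gives
\[
\Ex\frac{(r_n-r)^2}{r_n}\le-r+\frac{r^2}{r-\Delta}\le2\Delta .
\]
A deleted subfile has $(r_n-r)^2/r_n\ge\eta^2r/(1+\eta)$. As $\Delta=8\eta^3$ and $\eta\le1/2$, the deleted fraction $\phi$ is at most $24\eta/r$. Using $K-r\ge r^2$, we get
\[
G\ge(1-\phi)N(K-r-\eta r)\ge\Big(1-\frac{25\eta}r\Big)N(K-r),
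\]
which is at least $KN/2$. Since $R\le N(K-r)/(r-\Delta)$ and $\Delta\le2\eta$, we also have $G/R\ge r-27\eta$.

The mean of $r_n$ over the remaining subfiles is at most $r/(1-\phi)\le r+48\eta$. Weighting subfile $n$ by its number $K-r_n$ of requests does not raise this mean. By convexity, $b(E)\ge G/(r+1+48\eta)$. Hence
\[
1-\frac{b(E)}R\le1-\frac{r-27\eta}{r+1+48\eta}\le\frac{1+75\eta}{r+1},
\]
as claimed. \qed

\end{document}
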